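\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\on}[1]{\lVert #1\rVert_{\mathrm{out}}}

\title{Exponentially Tight Computable Bounds on the Capacity of Low-Noise Trellis Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-state channels (FSCs) whose state is determined by the inputs, such as intersymbol interference (ISI) channels with a finite input alphabet. The standard bounds on their capacity close at rate $1/n$ in the blocklength, so an accuracy $\delta$ costs time exponential in $1/\delta$. We prove exponential convergence when competing trellis paths have Bhattacharyya coefficient at most $\beta$ per step, where $\beta$ is below a threshold that depends only on the number of states. The noise may be continuous and data dependent. Under this condition, the capacity is given exactly by a noisy version of Shannon's determinant equation, whose coefficients are computed from finite blocks and decay exponentially. The dual upper bound with a Markov test distribution of large enough order $m$ comes within $\beta^{m/20}$ of capacity, and the same quantity bounds the gain from feedback of delay $m+1$. The capacity can be approximated in time polynomial in $1/\delta$, deterministically for finite outputs and by sampling otherwise. The condition holds at high signal-to-noise ratio for every finite-alphabet Gaussian ISI channel whose filter has no zero at a root of unity. It also holds for dicode channels with a run-length limit at low noise, but not for unconstrained dicode channels.
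\end{abstract}

\begin{IEEEkeywords}
Channel capacity, dual capacity bound, finite-state channels (FSCs), intersymbol interference (ISI), $Q$-graphs.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
ISI channels with a finite input alphabet are a basic model of magnetic recording, and they are among the simplest finite-state channels (FSCs) whose capacity is unknown. The capacity is a limit of normalized block capacities \cite{Gallager}, and blocks of length $n$ determine it to within $O(1/n)$. A block has exponentially many inputs, so this gives accuracy $\delta$ in time $\exp(O(1/\delta))$.

In practice, much smaller computations give good bounds. Lower bounds come from Markov inputs \cite{VKAL,ChenSiegel}. Upper bounds come from the dual technique \cite{Topsoe}, in which one chooses a test distribution on the outputs \cite{VontobelArnold,Thangaraj}. Huleihel, Sabag, Permuter, Kashyap and Shamai \cite{HSPKS} placed the test distribution on a labeled graph, called a $Q$-graph, and evaluated the bound by dynamic programming (DP). Their graphs have only a few nodes and give nearly tight bounds for several channels. That work does not say how large a graph is needed for a given accuracy, or whether the capacity itself can be computed efficiently.

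This paper answers both questions for a broad class of channels at low noise. For instance, consider the channel
\[
Y_t=X_t+\alpha X_{t-1}+N_t,\qquad X_t\in\{-1,1\},\quad \alpha\neq\pm1,
\]
with white Gaussian noise. At every fixed signal-to-noise ratio (SNR) above a threshold, we show that its capacity is $-\log\zeta$, where $\zeta$ is the smallest positive root of
\begin{equation}\label{eq:intro}
\det\big(I-M_1z-M_2z^2-\cdots\big)=0 .
\end{equation}
The $2\times2$ matrix $M_n$ is computed from blocks of length at most $n$, and it decays exponentially in $n$. Without noise only $M_1$ remains, and \eqref{eq:intro} is Shannon's formula for a noiseless constrained channel \cite{Shannon}. Blocks of length $O(\log(1/\delta))$ therefore give accuracy $\delta$, and so do test distributions of order $O(\log(1/\delta))$.

The closest earlier results keep the order fixed. For memoryless channels with a finite-type input constraint, Han and Marcus \cite{HM09} and Li and Han \cite{LiHan} found the first terms of the capacity as the noise vanishes. Han and Marcus \cite{HM12} proved concavity of the information rate at high SNR for Markov inputs of a given order. Wu, Han, Anantharam and Marcus \cite{WHAM} compute the Markov capacity of a given order in polynomial time under a strong concavity assumption. Mohanan \cite{Mohanan} expands dual bounds of each fixed order for a constrained erasure channel near zero noise. Here the noise level is fixed and the order tends to infinity. We are not aware of an earlier polynomial-time guarantee for the capacity of these channels.

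The proof builds the optimal input for each blocklength from the optimal inputs for shorter blocks. It uses three classical ideas: the equalization conditions of Muroga \cite{Muroga}, the Bhattacharyya analysis of trellis error events \cite{Forney}, and the expansion into irreducible pieces of Ornstein--Zernike theory \cite{CIV}, whose terms are also known as Boolean cumulants \cite{SW}. The obstacle is that recovering an input from its output loses a factor exponential in the blocklength, and this loss would accumulate in an induction. We avoid it by measuring each piece through its effect on the output, and by showing that revealing a channel state changes this measure by only a constant factor.

The low-noise condition is a real restriction, and we have not optimized the threshold. In particular, the results do not determine the capacity of the trapdoor channel, the standard Ising channel or the unconstrained dicode erasure channel (DEC), which are the open examples in \cite{HSPKS}.

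Section~\ref{sec:model} defines the model, and Section~\ref{sec:main} states the main results. Section~\ref{sec:weights} describes the optimal block inputs and derives the capacity formula. Section~\ref{sec:examples} treats examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Notation and Model Definition}\label{sec:model}
\subsection{Notation}
Logarithms are natural. We write $y_i^j=(y_i,\dots,y_j)$ and $y^j=y_1^j$. Densities are taken with respect to a fixed $\sigma$-finite measure on the output alphabet $\cY$. For a probability density $W$ and a nonnegative integrable function $Q$, let $D(W\|Q)=\int W\log(W/Q)$. The letter $c$ denotes a positive constant that depends only on the number of states and may change from line to line.

\subsection{Trellis channels}
A \emph{trellis} is a strongly connected aperiodic directed graph on $K$ states, with at most one edge from any state to any other state or to itself. Its adjacency matrix is $A$. In a \emph{trellis channel}, each edge $z\to s$ has an output density $W_{zs}$. The input is a path $x=s_0^n$, and the output has density
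\[
W_x(y^n)=\prod_{t=1}^nW_{s_{t-1}s_t}(y_t).
\]
We set $W_{zs}=0$ if there is no edge $z\to s$. This model describes FSCs with $s_t=f(x_t,s_{t-1})$, the special case treated in \cite[Sec.~IV-B]{HSPKS}, and it allows input constraints. Parallel edges can be removed by appending the last input to the state.

Let $C_n(s,s')$ be the capacity of the channel whose inputs are the paths of length $n$ from $s$ to $s'$, with $C_n(s,s')=-\infty$ if there are none. Revealing the end states changes a mutual information by at most $2\log K$. The usual capacity formula \cite[Ch.~4.6]{Gallager} therefore reads
\begin{equation}\label{eq:cap}
\sC=\lim_{n\to\infty}\frac1n\max_{s,s'}C_n(s,s').
\end{equation}

We measure the noise on the \emph{pair graph}. Its nodes are the ordered pairs of distinct states, together with one node $*$ that stands for all pairs $(s,s)$. Each ordered pair of distinct edges $z\to s$ and $z'\to s'$ gives an arc from $(z,z')$ to $(s,s')$, with weight
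\[
B(zs,z's')=\int\sqrt{W_{zs}W_{z's'}}\le1 .
\]

\begin{definition}\label{def:sep}
A trellis channel is \emph{$\beta$-separated} if, for every $\ell$, the product of the weights along any closed walk of length $\ell$ in the pair graph is at most $\beta^\ell$.
\end{definition}

Closed walks through $*$ consist of error events, that is, pairs of paths that diverge and merge again. The other closed walks are pairs of cycles that never meet.

\section{Main Results}\label{sec:main}
For every $K$ there is a number $\beta_0(K)>0$ for which Theorems~\ref{th:formula}--\ref{th:weights} hold. \emph{In these theorems, the channel is a $\beta$-separated trellis channel with $K$ states, and $0<\beta\le\beta_0(K)$.} No other assumption is made on the noise.

\subsection{A formula for the capacity}
Define $K\times K$ matrices $Z_n$ and $M_n$ by $Z_0=I$ and
\begin{equation}\label{eq:ZM}
Z_n(s,s')=e^{C_n(s,s')},\qquad Z_n=\sum_{i=0}^{n-1}Z_iM_{n-i},\qquad n\ge1 .
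\end{equation}
Thus $M_1=A$, $M_2=Z_2-A^2$, and so on. For $1\le m\le\infty$, let
\[
\chi_m(z)=\det\Big(I-\sum_{n=1}^mM_nz^n\Big).
\]

\begin{theorem}[Determinant formula]\label{th:formula}
For $n\ge2$, the entries of $M_n$ are at most $(4K\beta^{1/4})^n$ in absolute value. Each $\chi_m$ has a smallest positive zero $\zeta_m$, and
\[
\sC=-\log\zeta_\infty,\qquad |\sC+\log\zeta_m|\le\beta^{m/5}\quad(1\le m<\infty).
\]
Moreover, $C_n(s,s')-n\sC$ converges exponentially fast to a finite limit for all $s,s'$.
\end{theorem}

The proof of Theorem~\ref{th:formula} is given in Section~\ref{sec:weights}.

\subsection{Tightness of the dual bound}
A test distribution of order $m$ is a conditional density $R(y_{m+1}|y^m)$. For finite $\cY$, it is a test distribution on the Markov $Q$-graph with $|\cY|^m$ nodes. Following \cite{HSPKS}, consider the deterministic DP whose state is a path of length $m$ and whose action is the next edge. The resulting path $x=s_0^{m+1}$ earns the reward
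\begin{equation}\label{eq:reward}
\int W_{s_0^m}(y^m)\,D\big(W_{s_ms_{m+1}}\,\big\|\,R(\cdot|y^m)\big)\,dy^m .
\end{equation}
Let $\rho(R)$ be the optimal average reward, which is the largest mean reward of a cycle. Let $\sC_{\mathrm{fb},d}$ be the capacity when the encoder knows $Y^{t-d}$ before choosing the $t$th edge.

\begin{theorem}[Exponentially tight dual bounds]\label{th:dual}
For every $m\ge2K^2$ there is a test distribution $R$ of order $m$ with
\[
\sC\le\sC_{\mathrm{fb},m+1}\le\rho(R)\le\sC+\beta^{m/20}.
\]
\end{theorem}

The proof of Theorem~\ref{th:dual} is given in Appendix~\ref{app:dual}. Upper bounds of the dual type for delayed feedback were developed in \cite{HSPK}. The new part is the last inequality.

\begin{remark}
For finite $\cY$, a gap $\delta$ is reached with $O(\delta^{-a})$ nodes, where $a=20\log|\cY|/\log(1/\beta)$. To make $R$ strictly positive, as in \cite{HSPKS}, mix it with the uniform distribution using weight $\beta^m$. This adds at most $2\beta^m$ to the bound.
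\end{remark}

\subsection{Computation}
We count arithmetic operations on real numbers, including $\log$ and $\exp$.

\begin{theorem}[Polynomial time]\label{th:alg}
Fix the channel. If $\cY$ is finite, a deterministic algorithm finds $\sC$ to within $\delta$ in $(1/\delta)^{O(1)}$ operations. For general $\cY$, a randomized algorithm does so with probability at least $3/4$, using $(1/\delta)^{O(1)}$ operations, samples from the densities $W_{zs}$, and evaluations of these densities.
\end{theorem}

The proof of Theorem~\ref{th:alg} is given in Appendix~\ref{app:alg}.

\section{Optimal Inputs via Irreducible Pieces}\label{sec:weights}
In this section we state the structural result behind the three theorems and derive Theorem~\ref{th:formula} from it. From now on, $\tau=\beta^{1/4}$. ``For small $\tau$'' refers to a threshold that depends only on $K$.

\subsection{Balanced weights}
A \emph{weight} of length $n$ is a real function on the paths of length $n$. Weights $\mu,\mu'$ of lengths $i,j$ are concatenated by
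\[
(\mu\otimes\mu')(s_0^{i+j})=\mu(s_0^i)\,\mu'(s_i^{i+j}).
\]
The output of a weight $\mu$ is the matrix $\widehat\mu(y^n)$ with entries
\[
\widehat\mu^{\,ss'}(y^n)=\sum_{x:\,s\to s'}\mu(x)W_x(y^n),
\]
where the sum is over the paths from $s$ to $s'$. The output of a concatenation is the matrix product of the outputs. For a positive weight $P_n$ we write $Q_n=\widehat P_n$.

\begin{definition}
A positive weight $P_n$ is \emph{balanced} if $D(W_x\|Q_n^{s_0s_n})=0$ for every path $x=s_0^n$.
\end{definition}

The weights $P_0\equiv1$ and $P_1\equiv1$ are balanced. Suppose that $P_n$ is balanced, and let $Z>0$ be its total weight on the paths from $s$ to $s'$. Each of these paths is at divergence exactly $\log Z$ from the output density $Q_n^{ss'}/Z$. Hence the input $P_n/Z$ meets the dual bound, and
\begin{equation}\label{eq:mass}
\sum_{x:\,s\to s'}P_n(x)=Z_n(s,s').
\end{equation}

The \emph{irreducible pieces} $w_1,w_2,\dots$ of a sequence $P_1,P_2,\dots$ are defined by
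\begin{equation}\label{eq:pieces}
P_n=\sum_{i=0}^{n-1}P_i\otimes w_{n-i}.
\end{equation}
Equivalently, $P_n$ is the sum of $w_{n_1}\otimes\dots\otimes w_{n_k}$ over all compositions $n=n_1+\dots+n_k$. The times $0,n_1,n_1+n_2,\dots,n$ are the \emph{cuts} of the composition. The pieces may be negative.

\begin{theorem}[Structure of the optimal inputs]\label{th:weights}
There is a balanced weight $P_n$ for every $n$. The irreducible pieces of this sequence satisfy $w_1\equiv1$ and $|w_n|\le(4\tau)^n$ for $n\ge2$.
\end{theorem}

The proof of Theorem~\ref{th:weights} is given in Appendix~\ref{app:weights}.

\subsection{Proof of Theorem~\ref{th:formula}}
Comparing \eqref{eq:mass} and \eqref{eq:pieces} with \eqref{eq:ZM} gives $M_n(s,s')=\sum_{x:s\to s'}w_n(x)$. This proves the bound on $M_n$. On the disc $|z|\le2$ it follows that
\[
|\chi_m-\chi_1|\le c\tau^2,\qquad|\chi_m-\chi_\infty|\le c(8K\tau)^{m+1}.
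\]

Let $\lambda\ge1$ be the Perron eigenvalue of $A$. There is a radius $\varrho\in(1/\lambda,2)$ such that the simple zero $1/\lambda$ is the only zero of $\chi_1$ in $|z|\le\varrho$. By Rouch\'e's theorem, for small $\tau$ each $\chi_m$ has exactly one zero $\zeta_m$ in this disc. It is simple, real and close to $1/\lambda$, and $|\chi_m(z)|\ge|z-\zeta_m|/c$ on the disc. The constants can be chosen to depend only on $K$, since there are finitely many trellises with $K$ states. Writing $\zeta=\zeta_\infty$, we obtain
\[
|\log\zeta_m-\log\zeta|\le c(8K\tau)^{m+1}\le\beta^{m/5}.
\]

By \eqref{eq:ZM}, $\sum_nZ_nz^n=(I-\sum_nM_nz^n)^{-1}$. The only singularity of this function in the disc is a simple pole at $\zeta$, so
\begin{equation}\label{eq:Zlimit}
\zeta^nZ_n=\Pi+O\big((\zeta/\varrho)^n\big)
\end{equation}
for a matrix $\Pi$. As $\tau\to0$, the contour integral for the residue shows that $\Pi$ tends to the positive matrix $\lim_n\lambda^{-n}A^n$. Hence the entries of $\Pi$ lie in $[1/c,c]$. Taking logarithms in \eqref{eq:Zlimit} and using \eqref{eq:cap} proves the remaining claims. \hfill$\square$

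\section{Examples}\label{sec:examples}
In the examples, each edge carries a noiseless signal, and the signal passes through a memoryless channel. Let $b$ be the largest Bhattacharyya coefficient between the outputs of two distinct signal values.

\begin{lemma}\label{lem:signal}
If distinct bi-infinite paths carry distinct signal sequences, then the channel is $b^{1/K^2}$-separated.
\end{lemma}
\begin{proof}
Suppose that the two signals agree on every arc of a simple cycle in the pair graph. If the cycle avoids $*$, repeat it forever. If it contains $*$, extend both paths by a common past and a common future. Either way we obtain two distinct bi-infinite paths with the same signals, which is a contradiction. So every simple cycle has weight at most $b$, and its length is at most $K^2$. Every closed walk decomposes into simple cycles.
\end{proof}

\subsection{Gaussian ISI channels}
Let $Y_t=\sum_{i=0}^Lh_iX_{t-i}+N_t$, where $L\ge1$, the inputs belong to a finite set $\mathcal X\subset\mathbb R$, and the $N_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The state consists of the last $L$ inputs, so $K=|\mathcal X|^L$.

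\begin{corollary}\label{cor:gauss}
Suppose that $\sum_ih_iz^i$ has no zero at a root of unity. Then Theorems~\ref{th:formula}--\ref{th:weights} hold for all sufficiently small $\sigma$, with $\beta=\exp(-d^2/(8K^2\sigma^2))$. Here $d$ is the smallest distance between distinct noiseless outputs.
\end{corollary}
\begin{proof}
If two bi-infinite inputs give the same signals, their difference takes finitely many values and solves the linear recurrence defined by $h$. The recurrence can be run in both directions, so the difference is periodic. Each of its Fourier coefficients vanishes by the assumption on $h$. Now apply Lemma~\ref{lem:signal} with $b=\exp(-d^2/(8\sigma^2))$.
\end{proof}

The assumption holds for almost every filter. The ISI may be strong, and the filter may have other zeros on the unit circle.

\subsection{Dicode and partial-response channels}
The classical partial-response filters $(1-z)^i(1+z)^j$ have zeros at $\pm1$. For these filters, Lemma~\ref{lem:signal} applies once the binary input is restricted by a suitable mixing constraint of finite type. The states are then the allowed words of a large enough length.

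For the dicode filter $1-z$, two inputs with the same signals differ by a constant. Distinct binary inputs of this kind are both constant. It therefore suffices to limit the runs of equal symbols to length $k$, for any $k\ge2$. The theorems then hold for Gaussian noise above an SNR threshold, and for the DEC below an erasure threshold, with both thresholds depending on $k$. For the DEC, $b$ is the erasure probability.

For $(1-z)^i(1+z)^j$, the difference of two inputs with the same signals has period $2$. It suffices to limit the runs within the even-indexed and within the odd-indexed subsequences.

Without a constraint, the two constant inputs of a dicode channel cannot be distinguished, and Definition~\ref{def:sep} fails for every $\beta<1$.

\section{Conclusions}\label{sec:conclusion}
For trellis channels whose paths are well separated, the capacity solves a determinant equation with exponentially decaying coefficients. For finite outputs, $Q$-graphs of polynomial size certify the capacity from above to any accuracy. The capacity can also be approximated in polynomial time, by sampling when the outputs are continuous. The main case left open is that of filters with zeros at roots of unity and unconstrained inputs, including the DEC. There, error events of any length have bounded cost, and our induction does not apply.

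\appendices
\section{Existence of Balanced Weights --- Proof of Theorem~\ref{th:weights}}\label{app:weights}
The proof is an induction on the length. We guess $P_n$ by setting $w_n=0$, show that the guess is nearly balanced, and then correct it.

\subsection{Preliminaries}
For a node $v$ of the pair graph, let $g(v)$ be the largest product of the numbers $B/\beta$ along a walk that starts at $v$, including the empty walk. By Definition~\ref{def:sep}, this is finite and positive. After dividing by $g(*)$, we have a positive symmetric function with $g(s,s)=1$ and
\begin{equation}\label{eq:g}
B(zs,z's')\,g(s,s')\le\beta\,g(z,z')\qquad\text{for all distinct edges }z\to s,\ z'\to s'.
\end{equation}
The time-reversed trellis satisfies \eqref{eq:g} with $1/g$.

Call $P_0,\dots,P_n$ \emph{regular} if these weights are positive, $P_0\equiv P_1\equiv1$, and
\begin{equation}\label{eq:reg}
\tfrac12\,P_i\otimes P_j\le P_{i+j}\le2\,P_i\otimes P_j\qquad(i+j\le n).
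\end{equation}
In that case $2^{-k}\le P_k\le2^k$.

\begin{lemma}\label{lem:reg}
For small $\tau$, if $w_1\equiv1$ and $|w_k|\le(4\tau)^k$ for $2\le k\le n$, then the weights defined by \eqref{eq:pieces} are regular.
\end{lemma}
\begin{proof}
We use induction on $k=i+j$, with $i,j\ge1$. Grouping the compositions by the piece that straddles time $i$ gives
\[
P_k-P_i\otimes P_j=\sum_{0\le a<i<a'\le k}P_a\otimes w_{a'-a}\otimes P_{k-a'} .
\]
By the induction hypothesis, $P_a(s_0^a)\le2^{i-a}P_i(s_0^i)$ and $P_{k-a'}(s_{a'}^k)\le2^{a'-i}P_j(s_i^k)$. The relative error is thus at most $\sum_{\ell\ge2}\ell(8\tau)^\ell\le1/2$.
\end{proof}

Given regular weights, let $\E_b$ denote integration of $(X,Y^b)$, with $X=S_0^b$, against the finite measure $P_b(x)W_x(y^b)$. We do not normalize this measure; conditional expectations have their usual meaning. Let $\cO_b=\sigma(S_0,S_b,Y^b)$. For a function $f$ of the path, define its \emph{output norm} by
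\[
\on f^2=\E_b\big[\E_b[f|\cO_b]^2\big].
\]
The size of a piece is measured by
\begin{equation}\label{eq:nu}
\nu_b=\on{w_b/P_b}=\Big(\sum_{s,s'}\int\frac{(\widehat w_b^{\,ss'})^2}{Q_b^{ss'}}\Big)^{1/2}.
\end{equation}

\subsection{Revealing a state}
For $0\le i\le j\le b$, let
\[
V_{i,j}=\sum_{s\ne S_j}g(S_j,s)\left(\frac{Q_{j-i}^{S_is}(Y_{i+1}^j)}{Q_{j-i}^{S_iS_j}(Y_{i+1}^j)}\right)^{1/2},\qquad\Lambda_j=1+V_{0,j}.
\]
These quantities are large when the outputs point to a wrong state at time $j$. Note that $V_{i,i}=0$.

\begin{lemma}\label{lem:reveal}
Let $P_0,\dots,P_b$ be regular, let $0\le m<b$, and let $f$ be a function of the path. Put $F_j=\E_b[f|S_0^m,S_j^b,Y^b]$ and $\E'=\E_b[\,\cdot\,|S_0^m,Y^m]$. For small $\tau$,
\begin{align}
\E'F_{j-1}^2&\le2\,\E'F_j^2\qquad(m<j\le b),\label{eq:rev1}\\
\E'[F_b^2\Lambda_b]&\le2\Lambda_m\,\E'F_b^2.\label{eq:rev2}
\end{align}
\end{lemma}
\begin{proof}
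Fix $i\in\{0,m\}$ and $j>m$, and write $q(z)=Q_{j-1-i}^{S_iz}(Y_{i+1}^{j-1})$. By \eqref{eq:reg}, the numerator in $V_{i,j}$ is at most $2\sum_zq(z)W_{zs}(Y_j)$, and the denominator is at least $\frac12q(S_{j-1})W_{S_{j-1}S_j}(Y_j)$. Integrating over $Y_j$ and using \eqref{eq:g},
\begin{equation}\label{eq:lyap}
\E_b[V_{i,j}|X,Y^{j-1}]\le2\sum_{s\ne S_j}\sum_zg(S_j,s)B(S_{j-1}S_j,zs)\sqrt{\frac{q(z)}{q(S_{j-1})}}\le2K\beta(1+V_{i,j-1}).
\end{equation}
The variable $F_{j-1}$ depends on the outputs only through $Y^{j-1}$. Hence
\begin{equation}\label{eq:step1}
\E'[F_j^2V_{i,j}]\stackrel{(a)}\le\E'[F_{j-1}^2V_{i,j}]\stackrel{(b)}\le2K\beta\,\E'[F_{j-1}^2(1+V_{i,j-1})],
\end{equation}
where $(a)$ is Jensen's inequality, since $V_{i,j}$ is determined by $(S_0^m,S_j^b,Y^b)$, and $(b)$ is \eqref{eq:lyap}.

Next, let $\pi$ be the conditional law of $S_{j-1}$ given $(S_0^m,S_j^b,Y^b)$. Any function $F$ on a finite set satisfies
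\[
\operatorname{Var}_\pi F=\tfrac12\sum_{z\ne z'}\pi(z)\pi(z')(F(z)-F(z'))^2\le2\sum_z\pi(z)(1-\pi(z))F(z)^2.
\]
The weight $P_b$ is within a factor $8$ of $P_m\otimes P_{j-1-m}\otimes P_1\otimes P_{b-j}$. So, with $q$ defined for $i=m$,
\[
1-\pi(S_{j-1})\le\sum_{z\ne S_{j-1}}\sqrt{\frac{\pi(z)}{\pi(S_{j-1})}}\le8\sum_{z\ne S_{j-1}}\sqrt{\frac{q(z)W_{zS_j}(Y_j)}{q(S_{j-1})W_{S_{j-1}S_j}(Y_j)}} .
\]
By \eqref{eq:g}, the average of the right side over $Y_j$ is at most $8\beta V_{m,j-1}$. Therefore
\begin{equation}\label{eq:step2}
\E'F_{j-1}^2-\E'F_j^2\le16\beta\,\E'[F_{j-1}^2V_{m,j-1}].
\end{equation}

Suppose that $\E'[F_{j-1}^2V_{m,j-1}]\le\E'F_{j-1}^2$, which is true for $j=m+1$. Then \eqref{eq:step2} gives \eqref{eq:rev1} at $j$, and \eqref{eq:step1} gives $\E'[F_j^2V_{m,j}]\le8K\beta\,\E'F_j^2\le\E'F_j^2$. This proves \eqref{eq:rev1} by induction.

Finally, \eqref{eq:step1} with $i=0$ and \eqref{eq:rev1} give $\E'[F_j^2V_{0,j}]\le t_j\E'F_j^2$, where $t_m=V_{0,m}$ and $t_j=4K\beta(1+t_{j-1})$. For $8K\beta\le1$, every $t_j$ is at most $\Lambda_m$. This proves \eqref{eq:rev2}.
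\end{proof}

Regularity is preserved by time reversal. Applying \eqref{eq:rev1} with $m=0$ to the reversed trellis gives
\begin{equation}\label{eq:left}
\E_b\big[\E_b[f|S_0^j,S_b,Y^b]^2\big]\le2^j\on f^2 .
\end{equation}
Taking $j=b$ and using $P_b\ge2^{-b}$, we obtain
\begin{equation}\label{eq:sup}
\max_x|f(x)|\le2^b\on f .
\end{equation}
Combining \eqref{eq:rev1} for $m=1$, $j=b$ with \eqref{eq:left} for $j=1$ gives, for $b\ge2$,
\begin{equation}\label{eq:both}
\E_b\big[\E_b[f|S_0,S_1,S_{b-1},S_b,Y^b]^2\big]\le4\on f^2 .
\end{equation}

\subsection{The influence of the last edge on the first}
Let $P_0,\dots,P_n$ be regular, and write $q_b(s)=Q_b^{S_0s}(Y^b)$. For $b\ge1$, define a vector $r_b(s)$, indexed by the states $u$, by
\[
r_b^u(s)=\frac{W_{S_0u}(Y_1)\,Q_{b-1}^{us}(Y_2^b)}{q_b(s)},
\]
with $0/0=0$. Set $r_0=0$ and abbreviate $r_b=r_b(S_b)$. Up to a factor $2$, $r_b^u$ is the conditional probability that $S_1=u$ given $\cO_b$. For nonnegative vectors let
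\[
h(r,r')=\sum_u\big(\sqrt{r^u}-\sqrt{r'^u}\big)^2 .
\]
The function $h$ is jointly convex, and $\sqrt h$ is a metric. We will bound
\[
\Delta_b^2=\E_b[\Lambda_b\,h(r_b,r_{b-1})].
\]

\begin{lemma}\label{lem:main}
Let $a_k=\tau^k/k^2$ and $n\ge2$. Suppose that $\nu_k\le a_k$ for $2\le k<n$ and that $w_n=0$. Then, for small $\tau$, $\Delta_n\le c\tau a_n$.
\end{lemma}
\begin{proof}
For $2\le b\le n$, let $\pi(z|s)$ be the conditional probability under $\E_b$ that $S_{b-1}=z$, given $S_0$, $Y^b$ and $S_b=s$. Put
\[
\bar r_b(s)=\sum_z\pi(z|s)r_{b-1}(z),\qquad e_b^2=\E_b[\Lambda_b\,h(r_b,\bar r_b(S_b))].
\]
The difference between $r_b$ and $\bar r_b$ is caused by long pieces. The difference between $\bar r_b$ and $r_{b-1}$ is caused by uncertainty about $S_{b-1}$. We treat these in turn.

\emph{Step 1: Long pieces.} For $0\le m<b$, two applications of \eqref{eq:reg} give
\begin{equation}\label{eq:dom}
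\E_b[r_m^u|\cO_b]\le4r_b^u .
\end{equation}
Indeed, for $m\ge1$, the conditional probability of $S_m=s$ is at most $2q_m(s)Q_{b-m}^{sS_b}/q_b(S_b)$, and $Q_{m-1}Q_{b-m}\le2Q_{b-1}$ entrywise.

Let $\omega_i=(P_i\otimes w_{b-i})/P_b$, so that $\sum_{i=0}^{b-1}\omega_i=1$. Applying \eqref{eq:pieces} to the factor $Q_{b-1}$ in the numerator of $r_b$ yields $r_b=\sum_i\E_b[r_i\omega_i|\cO_b]$. Consequently,
\[
r_b-\bar r_b(S_b)=-\sum_{0\le i<m<b}\E_b[(r_m-r_{m-1})\,\omega_{i,m}\,|\,\cO_b],\qquad\omega_{i,m}=\E_b[\omega_i|S_0^m,S_b,Y^b].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:dom}, the square of coordinate $u$ of each summand is at most
\[
16\,r_b^u\;\E_b\Big[\big(\sqrt{r_m^u}-\sqrt{r_{m-1}^u}\big)^2\omega_{i,m}^2\,\Big|\,\cO_b\Big].
\]
Also $h(r,r')\le\sum_u(r^u-r'^u)^2/r^u$; by \eqref{eq:dom}, coordinates with $r_b^u=0$ contribute nothing. Writing $H_m=h(r_m,r_{m-1})$, Minkowski's inequality and \eqref{eq:rev2} give
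\begin{equation}\label{eq:e1}
e_b\le4\sum_{0\le i<m<b}\big(\E_b[\Lambda_bH_m\omega_{i,m}^2]\big)^{1/2}\le4\sum_{0\le i<m<b}\big(2\,\E_b[\Lambda_mH_m\omega_{i,m}^2]\big)^{1/2}.
\end{equation}

Let $F$ be the conditional expectation of $w_{b-i}/P_{b-i}$ given $(S_i^m,S_b,Y_{i+1}^b)$, computed with the weight $P_{b-i}$ on the interval $[i,b]$. It depends on the outputs only through $Y_{m+1}^b$, whereas $\Lambda_mH_m$ depends only on $(S_0^m,Y^m)$. By \eqref{eq:reg},
\[
|\omega_{i,m}|\le2|F|,\qquad P_b(s_0^b)\le2\cdot2^{m-i}P_m(s_0^m)P_{b-i}(s_i^b).
\]
For fixed $s_0^m$, the integral of $F^2$ against $P_{b-i}$ over the remaining states and outputs is at most its integral over all paths. By \eqref{eq:left}, the latter is at most $2^{m-i}\nu_{b-i}^2$. Hence $\E_b[\Lambda_mH_m\omega_{i,m}^2]\le8\cdot4^{m-i}\Delta_m^2\nu_{b-i}^2$, and \eqref{eq:e1} becomes
\begin{equation}\label{eq:e2}
e_b\le16\sum_{0\le i<m<b}2^{m-i}\Delta_m\nu_{b-i}.
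\end{equation}
Note that the exponential factor involves only the overlap $m-i$.

\emph{Step 2: Uncertain states.} Define
\begin{align*}
G_b(s,s')&=g(s,s')\sqrt{q_b(s)q_b(s')},\\
\Omega_b(s,s')&=G_b(s,s')+\sum_{v\notin\{s,s'\}}\min\{G_b(s,v),G_b(s',v)\},\\
D_b^2&=\sum_{s_0}\int\sum_{s\ne s'}\Omega_b(s,s')\,h(r_b(s),r_b(s'))\,dy^b .
\end{align*}
Then $\Omega_b$ is symmetric, $\Omega_b(s,s')\le\Omega_b(s,s)$, and $\Omega_b(S_b,S_b)=q_b(S_b)\Lambda_b$. We claim that for $z\ne z'$ and all $s,s'$,
\begin{equation}\label{eq:contract}
\int\Omega_b(s,s')\,\pi(z|s)\,\pi(z'|s')\,dy_b\le c\beta\,\Omega_{b-1}(z,z').
\end{equation}
By \eqref{eq:reg} and $\pi\le\sqrt\pi$,
\[
\sqrt{q_b(s)}\,\pi(z|s)\le\sqrt{2q_{b-1}(z)W_{zs}(y_b)},\qquad\sqrt{q_b(v)}\le\sum_{v'}\sqrt{2q_{b-1}(v')W_{v'v}(y_b)}.
\]
The first inequality and \eqref{eq:g} show that the term $G_b(s,s')$ contributes at most $2\beta G_{b-1}(z,z')$ to \eqref{eq:contract}. For $v\notin\{s,s'\}$, apply the second inequality to the common factor $\sqrt{q_b(v)}$ of the minimum. Then apply the first inequality, and bound the integral of each minimum by the minimum of the integrals. By \eqref{eq:g}, the term $v$ contributes at most
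\[
2\beta\sum_{v'}\min\{G_{b-1}(z,v'),G_{b-1}(z',v')\}\le4\beta\,\Omega_{b-1}(z,z'),
\]
because the summands $v'=z$ and $v'=z'$ are at most $G_{b-1}(z,z')$. This proves \eqref{eq:contract}.

By convexity of $h$, and \eqref{eq:contract} with $s=s'$ and $s\ne s'$ respectively, both
\[
\E_b[\Lambda_bh(\bar r_b(S_b),r_{b-1})]\qquad\text{and}\qquad\sum_{s_0}\int\sum_{s\ne s'}\Omega_b(s,s')h(\bar r_b(s),\bar r_b(s'))\,dy^b
\]
are at most $c\beta D_{b-1}^2$. The triangle inequality for $\sqrt h$, together with $\Omega_b(s,s')\le\Omega_b(s,s)$, now gives
\begin{equation}\label{eq:rec}
\Delta_b+D_b\le c\,(e_b+\tau^2D_{b-1}).
\end{equation}
At $b=1$ we have $r_1^u(s)\le1$, so \eqref{eq:g} gives $\Delta_1\le c$ and $D_1\le c\tau^2\le a_1$.

\emph{Step 3: Solving the recursion.} Suppose that $\Delta_m+D_m\le\kappa a_m$ for $2\le m<b$, where $\kappa\ge1$. We use
\[
a_{k+j}\le\tau^ja_k,\qquad\sum_{m=1}^{b-1}a_ma_{b-m}\le14a_b,\qquad a_{b-1}\le4a_b/\tau .
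\]
Separating the term $m=1$ in \eqref{eq:e2} and putting $j=m-i$,
\[
e_b\le32\Delta_1\nu_b+16\kappa\sum_{m=2}^{b-1}a_ma_{b-m}\sum_{j\ge1}(2\tau)^j\le c\nu_b+c\kappa\tau a_b .
\]
By \eqref{eq:rec}, there is a constant $c_1\ge1$, depending only on $K$, such that
\[
\Delta_b+D_b\le c_1\nu_b+c_1\kappa\tau a_b .
\]
With $\kappa=2c_1$ and $\tau\le1/(2c_1)$, this proves $\Delta_b+D_b\le\kappa a_b$ for all $2\le b\le n$ by induction. At $b=n$ we have $\nu_n=0$, so $\Delta_n\le2c_1^2\tau a_n$.
\end{proof}

\subsection{The induction step}
Let $n\ge2$. Assume that $P_0,\dots,P_{n-1}$ are balanced, with $|w_k|\le(4\tau)^k$ and $\nu_k\le a_k$ for $2\le k<n$. Define a provisional $P_n$ by setting $w_n=0$ in \eqref{eq:pieces}. By Lemma~\ref{lem:reg} the weights are regular, so Lemma~\ref{lem:main} applies.

Let $\xi(x)=-D(W_x\|Q_n^{s_0s_n})$ be the imbalance of the provisional weight, and put
\[
\Psi=\log\frac{r_{n-1}^{S_1}}{r_n^{S_1}}=\log\frac{Q_n^{S_0S_n}(Y_1^n)\;Q_{n-2}^{S_1S_{n-1}}(Y_2^{n-1})}{Q_{n-1}^{S_0S_{n-1}}(Y_1^{n-1})\;Q_{n-1}^{S_1S_n}(Y_2^n)} .
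\]
Divide each of the four factors by the likelihood of the true path on its interval. These likelihoods cancel, and the three shorter weights are balanced. Hence
\begin{equation}\label{eq:xi}
\xi(X)=\E_n[\Psi|X].
\end{equation}
Each of the four logarithms is integrable, because each ratio is bounded away from zero and has finite mean.

By \eqref{eq:reg}, the conditional probability of $S_1=u$ given $(S_0,S_{n-1},S_n,Y^n)$ is at most $8r_{n-1}^u$. For $p,p'>0$ we have
\[
p\,\big(\min\{\log(p/p'),1\}\big)^2\le9\big(\sqrt p-\sqrt{p'}\big)^2 .
\]
It follows that $\E_n[(\min\{\Psi,1\})^2]\le72\Delta_n^2$. In particular, the event $\{\Psi>1\}$ has measure at most $72\Delta_n^2$.

By \eqref{eq:dom}, $e^\Psi\le4/\pi(S_{n-1}|S_n)$. The total measure is at most $c^n$, so $\E_ne^\Psi\le c^n$. H\"older's inequality gives
\[
\E_n(\Psi-1)^+\le4\,\E_n\big[e^{\Psi/4}\mathbf 1\{\Psi>1\}\big]\le c^n\Delta_n^{3/2}.
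\]
For any function $f$ of the path, we conclude that
\begin{equation}\label{eq:dualnorm}
|\E_n[f\xi]|\stackrel{(a)}\le\big(18\Delta_n+2^nc^n\Delta_n^{3/2}\big)\on f\stackrel{(b)}\le\eta\on f,\qquad\eta=c\tau a_n .
\end{equation}
In $(a)$ we used \eqref{eq:xi} and split $\Psi=\min\{\Psi,1\}+(\Psi-1)^+$. The first part is a function of $(S_0,S_1,S_{n-1},S_n,Y^n)$, so \eqref{eq:both} applies to it, and \eqref{eq:sup} applies to the second. Step $(b)$ follows from Lemma~\ref{lem:main}, since $2^nc^n\Delta_n^{1/2}\le1$ for small $\tau$, uniformly in $n$.

We now correct the weight. Write $F=\E_n[f|\cO_n]$ and $Tf=\E_n[F|X]$. The weight $P_n(1+f)$ has output $Q_n(1+F)$. It is therefore balanced if $|f|<1$ and
\begin{equation}\label{eq:fixed}
\xi+\E_n[\log(1+F)|X]=0 .
\end{equation}
The form $\E_n[f'\,Tf]$ is the inner product of the output norm, which is positive definite by \eqref{eq:sup}. So $T$ is invertible, and
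\[
\on{T^{-1}\varphi}=\sup_{\on f\le1}\E_n[f\varphi].
\]
This gives $\on{T^{-1}\xi}\le\eta$ by \eqref{eq:dualnorm}. It also gives $\on{T^{-1}\E_n[U|X]}^2\le\E_nU^2$ for every $\cO_n$-measurable $U$.

Equation \eqref{eq:fixed} says that $f$ is a fixed point of
\[
f\longmapsto-T^{-1}\xi-T^{-1}\E_n[\log(1+F)-F\,|\,X].
\]
On the ball $\on f\le2\eta$, \eqref{eq:sup} gives $|f|,|F|\le2^{n+1}\eta\le1/4$. On $[-1/4,1/4]$, the function $\log(1+t)-t$ has Lipschitz constant $1/3$. The map is thus a contraction of the ball into itself, and it has a fixed point $f$.

Replace $P_n$ by the balanced weight $P_n(1+f)$. Its last piece $w_n$ is the provisional weight multiplied by $f$. For small $\tau$, \eqref{eq:nu} and \eqref{eq:sup} give
\[
\nu_n\le\sqrt{4/3}\cdot2\eta\le a_n,\qquad|w_n|\le2^n\cdot2^{n+1}\eta\le(4\tau)^n .
\]
No threshold on $\tau$ depended on $n$, so the induction is complete. \hfill$\square$

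\section{The Dual Bound --- Proof of Theorem~\ref{th:dual}}\label{app:dual}
We construct a stationary input from the balanced weights. The test distribution will be its output law given the last $m$ outputs.

\subsection{A stationary input}
Fix a state $o$, and normalize $P_{a+k+a'}$ on the paths from $o$ to $o$. Consider the probability that a given path $x$ of length $k$ appears after the first $a$ edges. Expand it over compositions, and group them by the set $J$ of their cuts in the window, including the two ends of the window.

Suppose that the last cut at or before the window is $i$ steps before it, and the first cut at or after the window is $j$ steps after it. Summing outside these cuts produces an entry of $Z_{a-i}$ and an entry of $Z_{a'-j}$. Summing over the $i+j$ extra edges produces a factor of size at most $(4K\tau)^{i+j}$. By \eqref{eq:Zlimit} and dominated convergence, the contribution of $J$ has a limit $\varphi_J(x)$ as $a,a'\to\infty$. The limits $P^*(x)=\sum_J\varphi_J(x)$ are consistent, so they define a stationary process. We use three properties.

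First, \eqref{eq:reg} and \eqref{eq:Zlimit} give, for $k\ge1$,
\begin{equation}\label{eq:lower}
P^*(x)\ge c^{-1}e^{-k\sC}P_k(x)\ge c^{-k}.
\end{equation}
Second, if a time in the window is not a cut, then the next edge belongs to a piece of length at least $2$. If there are $\ell$ such times before the end of the window, then
\begin{equation}\label{eq:phi}
|\varphi_J(x)|\le c\,(4\tau)^\ell .
\end{equation}
Third, suppose that $t\in J\cap J'$ and that $x,x'$ visit the same state at time $t$. Exchanging the parts of $(x,J)$ and $(x',J')$ after time $t$ does not change $\varphi_J(x)\varphi_{J'}(x')$. This holds before the limit, because each contribution factors at a cut.

\subsection{Forgetting}
Let $Q$ denote the densities of the output of $P^*$. For $k\ge1$, take the window $S_{-1}^{k+1}$, with first edge $E_0$ and last edge $E_{k+1}$. Let $\mu(e,e',y)$ be the joint density of $(E_0,E_{k+1},Y_1^k)$, with a dot indicating a summed argument.

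\begin{lemma}\label{lem:forget}
We have
\[
\Theta_k:=\sum_{e,e'}\int\Big|\mu(e,e',y)-\frac{\mu(e,\cdot,y)\,\mu(\cdot,e',y)}{Q(y)}\Big|\,dy\le c^k\tau^{k-K^2}.
\]
\end{lemma}
\begin{proof}
We use the path-switching argument of \cite{KM}. Here $W_x(y)$ denotes the likelihood of $Y_1^k=y$. The difference $\mu(e,e',y)Q(y)-\mu(e,\cdot,y)\mu(\cdot,e',y)$ equals
\[
\sum_{(x,J),(x',J')}\varphi_J(x)\varphi_{J'}(x')W_x(y)W_{x'}(y)\,\mathbf 1\{x\text{ starts with }e\}\big(\mathbf 1\{x\text{ ends with }e'\}-\mathbf 1\{x'\text{ ends with }e'\}\big).
\]
Consider the terms in which the two paths have a common cut, at a common state, at some time in $\{0,\dots,k\}$. Exchanging the parts after the first such time is an involution that changes the sign of the term. These terms cancel.

In a remaining term, let $d$ be the number of times in $\{1,\dots,k\}$ at which the two states differ. Each of the other $k-d$ times fails to be a cut for at least one path. By \eqref{eq:phi}, $|\varphi_J(x)\varphi_{J'}(x')|\le c(4\tau)^{k-d}$.

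The steps in $\{1,\dots,k\}$ at which the two edges differ form a walk of length at least $d$ in the pair graph. Removing closed walks from it leaves fewer than $K^2$ arcs. Hence
\[
\int\sqrt{W_xW_{x'}}\le\min\{1,\beta^{d-K^2}\}\le\tau^{d-K^2}.
\]
By \eqref{eq:lower}, $Q\ge c^{-k}\sqrt{W_xW_{x'}}$. Each remaining term therefore contributes at most $c^k\tau^{k-K^2}$ to $\Theta_k$, and there are at most $c^k$ terms.
\end{proof}

Define
\[
\iota_k=\log\frac{Q(Y_{k+1}|Y_0^k)}{Q(Y_{k+1}|Y_1^k)} .
\]
Under the stationary law,
\[
\E\,\iota_k=I(Y_0;Y_{k+1}|Y_1^k)\stackrel{(a)}\le I(E_0;E_{k+1}|Y_1^k)\stackrel{(b)}\le c\sqrt{\Theta_k},
\]
where $(a)$ is data processing, and $(b)$ follows from Jensen's inequality and the $\frac12$-H\"older continuity of $t\log t$ on $[0,1]$. The negative part satisfies $\E\,\iota_k^-\le\E(e^{-\iota_k}-1)^+\le\Theta_k$, by data processing for the $L^1$ distance. Since $\Theta_k\le2$, we get $\E\,\iota_k^+\le c\sqrt{\Theta_k}$.

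Let $\E_x$ denote expectation when the path $x$ is sent. By \eqref{eq:lower}, $\E_x\iota_k^+\le c^k\,\E\,\iota_k^+$ for every path $x$ on the window. Thus, for $m\ge2K^2$ and small $\tau$,
\begin{equation}\label{eq:tail}
\sum_{k\ge m}\max_x\E_x\iota_k^+\le\sum_{k\ge m}c^k\tau^{(k-K^2)/2}\le\sum_{k\ge m}(c\beta^{1/16})^k\le\beta^{m/20}.
\end{equation}

\subsection{Completing the proof}
Let $R(y_{m+1}|y^m)=Q(y_{m+1}|y^m)$, defined arbitrarily where $Q(y^m)=0$. The total reward \eqref{eq:reward} along a path $x=s_0^n$ is
\begin{align*}
&\sum_{t=m+1}^n\E_x\log\frac{W_{s_{t-1}s_t}(Y_t)}{R(Y_t|Y_{t-m}^{t-1})}\\
&\quad=D(W_x\|Q_{Y^n})-D(W_{s_0^m}\|Q_{Y^m})+\sum_{t=m+1}^n\E_x\log\frac{Q(Y_t|Y^{t-1})}{Q(Y_t|Y_{t-m}^{t-1})}\\
&\quad\le n\sC+c+n\beta^{m/20}.
\end{align*}
For the first divergence we used that $Q_{Y^n}\ge c^{-1}e^{-n\sC}Q_n^{s_0s_n}$ by \eqref{eq:lower}, and that $P_n$ is balanced. Each logarithm in the last sum is a sum of shifted copies of $\iota_k$ with distinct $k\ge m$, so \eqref{eq:tail} applies. Repeating any cycle shows that $\rho(R)\le\sC+\beta^{m/20}$.

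Finally, consider a code with message $M$ and feedback of delay $m+1$. Use the test density $Q(y^m)\prod_{t>m}R(y_t|y_{t-m}^{t-1})$. The dual inequality gives
\[
I(M;Y^n)\le O(1)+\sum_{t=m+1}^n\E\log\frac{W_{S_{t-1}S_t}(Y_t)}{R(Y_t|Y_{t-m}^{t-1})}.
\]
Given $(M,Y^{t-m-1})$, the path up to time $t$ is determined, and $Y_{t-m}^t$ has the product law of its last $m+1$ edges. So the $t$th term is the expected reward \eqref{eq:reward} of these edges. The total reward of every path is at most $n\rho(R)+O(1)$, as one sees by removing cycles. Fano's inequality gives $\sC_{\mathrm{fb},m+1}\le\rho(R)$. The encoder may ignore the feedback, so $\sC\le\sC_{\mathrm{fb},m+1}$. \hfill$\square$

\section{The Algorithm --- Proof of Theorem~\ref{th:alg}}\label{app:alg}
Choose $m=O(\log(1/\delta))$ with $\beta_0^{m/5}\le\delta/2$. The matrix $M_n$ is a signed sum of $2^{n-1}$ products of matrices $Z_i$ of total length $n$, and the entries of $Z_i$ are at most $K^i$. An error $\eta\le c^{-m}$ in each finite $C_n(s,s')$ with $n\le m$ therefore changes $\chi_m$ by at most $c^m\eta$ on $|z|\le2$. As in the proof of Theorem~\ref{th:formula}, the zero $\zeta_m$ then moves by at most $c^m\eta$, and it can be located by bisection. It suffices to take $\eta=\delta c^{-m}$, for which $1/\eta$ is polynomial in $1/\delta$.

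Each $C_n(s,s')$ is the capacity of a channel with at most $K^m$ inputs. For finite $\cY$ there are at most $|\cY|^m$ outputs. After $j$ iterations from the uniform input, the Blahut--Arimoto algorithm has error at most the logarithm of the number of inputs divided by $j$ \cite{Arimoto,Blahut}. This proves the deterministic claim.

For general $\cY$, maximize the concave mutual information over the input distributions that give every path probability at least $(2K)^{-n}$. This convex set contains the optimizer, since $P_n\ge2^{-n}$ and $Z_n(s,s')\le K^n$. Let $Q$ be the current output density. Up to a common constant, coordinate $x$ of the gradient is $D(W_x\|Q)$. Drawing $Y^n$ from $W_x$ gives the unbiased estimate $\log(W_x(Y^n)/Q(Y^n))$. This estimate is at most $n\log(2K)$, and it is below $-t$ with probability at most $e^{-t}$. Its second moment is thus $O(n^2)$.

On a convex set of diameter $O(1)$, projected stochastic gradient ascent with averaging has expected error $O(G/\sqrt j)$ after $j$ steps, where $G^2$ bounds the mean squared norm of the gradient estimate \cite{NJLS}. Here $G^2=O(m^2K^m)$. The value at the final point is estimated from further samples. By Markov's inequality and a union bound, polynomially many steps and samples give all the required block capacities to within $\eta$ with probability at least $3/4$. \hfill$\square$

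\end{document}
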